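# The Number of Stages Needed in Nonparametric Smoothing with Extra Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen's two-stage estimator of $E(Z\mid X)$ uses an auxiliary variable $Y$ to split $Z$ into two parts, which it smooths by different amounts. We ask how much is lost by stopping at two parts, or at $k$. Call a smoother $k$-stage if it is linear in $k$ transforms of each observation. We take $X$ on a circle, assume that the regression curves have power-law roughness of order $s$, bounded relative to the conditional variance, and compare local asymptotic minimax integrated risks. The worst-case excess of the best $k$-stage smoother over the best of all estimators, as a fraction of the risk of direct smoothing, is
$$\exp\Big\{-\frac{2\pi\sqrt{2sk}}{2s+1}+O(\log k)\Big\}.$$
The upper bound holds whatever the dimension of $Y$. Nevertheless, no fixed $k$ is always within a constant factor of the optimum. We express the optimum through a fractional power of an operator and attain it adaptively.

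## 1. INTRODUCTION

Let $(X_i,Y_i,Z_i)$, $i\le n$, be independent copies of $(X,Y,Z)$. The curve $m(x)=E(Z\mid X=x)$ is to be estimated, and $Y$ is auxiliary. Chen [5] proposed to estimate $Z^*=E(Z\mid X,Y)$ first and then to smooth the fitted values against $X$. The asymptotic variance of his estimator is proportional to $u+d(\theta)w$. Here $u$ and $w$ are the conditional variances of $Z^*$ and $Z-Z^*$, and $d(\theta)\le1$ depends on a ratio of bandwidths. This is the variance of a linear smoother that applies one kernel to $Z^*$ and a wider one to $Z-Z^*$.

Nothing in this mechanism singles out the number two. One could split $Z$ into more parts, and choose the parts differently. We define a **$k$-stage smoother** to be any estimator
$$\tilde m(x)=W_0(x)+\sum_{i=1}^n\sum_{j=1}^kW_{ij}(x)\,g_{ij}(Y_i,Z_i),\tag{1}$$
where the weights $W$ and the transforms $g$ may depend arbitrarily on $n$ and $X_1,\dots,X_n$. How large must $k$ be for (1) to extract nearly all the information in the sample?

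Earlier work studies particular procedures or models. Multi-stage smoothers for Markov structures appear in Chen [4] and Chen, Yang and Hafner [6]. Xie and Shao [20] combine two-step smoothing with dimension reduction, and Xia and Wainwright [19] give oracle inequalities for regression on fitted responses. Efromovich [9] finds the sharp minimax constant when the auxiliary variable enters additively and through the scale. Young, Shah and Samworth [21] improve on local polynomials by adapting to the error distribution. The closest work to our benchmark is Matsuda [12], who mimics the best matrix filter for a fixed number of curves in Gaussian white noise. We know of no result on how many transforms are needed.

The question requires a benchmark, and the following estimator attains it. Divide the range of $X$ into $\lceil n/\log^4n\rceil$ equal bins. Let $\bar m_g$ be the step function of bin averages of $g(X_i,Y_i,Z_i)$, with value zero on empty bins. Let $S_T$ retain the Fourier frequencies $|l|\le T$. Fix a dense dictionary $\varphi_1=Z,\varphi_2,\dots$ of functions of $(Y,Z)$. Hold out $\lceil n/\log n\rceil$ observations, and from the others compute the curves $S_T\bar m_g$ for
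$$g=\varphi_j\cos2\pi qX,\quad \varphi_j\sin2\pi qX,\qquad 1\le j\le\log n,\quad 0\le q\le\log n,$$
and for all $T\le n$ that are nonnegative integer powers of $1+1/\log n$. Put
$$\hat m=\text{the }L^2\text{ projection of the held-out }\bar m_Z\text{ on the span of these curves.}\tag{2}$$
The last step is linear aggregation in the sense of Nemirovski [13].

Section 2 states the results, Section 3 gives examples, and Section 4 is a summary. The conditions and all proofs are in Section 5.

## 2. ASYMPTOTIC PROPERTIES OF $k$-STAGE SMOOTHERS

The predictor has density $p$ on $\mathbb T=\mathbb R/\mathbb Z$, and $\|\cdot\|$ is the norm of $L^2(\mathbb T)$. Write $m_g(x)=E(g\mid X=x)$, and let $\operatorname{Var}_x$ and $\operatorname{Cov}_x$ be conditional on $X=x$. Fix $s>0$ and put
$$t=\frac1{2s+1},\qquad\kappa=\frac{\sin\pi t}{\pi},\qquad c_s=\frac{2ts^t}{\kappa}.$$

Let $\mathcal P_s$ be the class of laws satisfying conditions (C1)–(C3) of Section 5. The main condition is that squared biases follow a power law,
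$$T^{2s}\|m_g-S_Tm_g\|^2\longrightarrow\int A_x(g)\,dx,\tag{3}$$
with quadratic forms $A_x\le C\operatorname{Var}_x$. This is a local, vector version of the algebraic decrease of Watson and Leadbetter [18]. No smoothness in $y$ is assumed.

Let $H_x$ be the space of conditionally square integrable functions of $(Y,Z)$, modulo constants, with inner product $\langle\cdot,\cdot\rangle=\operatorname{Cov}_x$. The form $A_x$ defines a bounded positive operator on $H_x$, also written $A_x$, which we call the *roughness operator*. Put $\sigma^2(x)=\operatorname{Var}_x(Z)$ and $a(x)=A_x(Z)$.

Define the local asymptotic minimax risk of $k$-stage smoothers by
$$R_k(P)=\inf_{\mathcal U}\ \inf_{\tilde m}\ \sup_{P'\in\mathcal U}\ \limsup_{n\to\infty}\ n^{1-t}E_{P'}\|\tilde m-m_{P'}\|^2 .$$
Here $\mathcal U$ runs over the neighbourhoods of $P$ in $\mathcal P_s$ described in Section 5, and $\tilde m$ over sequences of smoothers (1). The smoother may be designed with full knowledge of $P$. Define $R_\infty(P)$ in the same way with all estimators allowed. Finally, let
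$$R_0(P)=c_s\int\sigma^{2(1-t)}a^t\,p^{t-1}\,dx.$$
This is the constant obtained by smoothing $Z$ itself with the best location-dependent filter. If $Z$ is binary, Theorem 2.1 applied without $Y$ shows that it is the minimax constant for all estimators based on $(X,Z)$.

**THEOREM 2.1.** *For every $P\in\mathcal P_s$,*
$$R_\infty(P)=c_s\int\langle Z,A_x^tZ\rangle\,p(x)^{t-1}\,dx.\tag{4}$$

**THEOREM 2.2.** *For every $s>0$ and $P\in\mathcal P_s$, estimator (2) satisfies $\limsup n^{1-t}E\|\hat m-m\|^2\le R_\infty(P)$.*

The next theorem is the main result. Its supremum covers all ranges of $Y$ and all laws with $R_0>0$.

**THEOREM 2.3.** *There is a constant $C$, depending only on $s$, such that for all $k\ge2$,*
$$k^{-C}e^{-2\pi\sqrt{t(1-t)k}}\ \le\ \sup_{P\in\mathcal P_s}\frac{R_k(P)-R_\infty(P)}{R_0(P)}\ \le\ k^{C}e^{-2\pi\sqrt{t(1-t)k}} .$$
*The lower bound already holds for uniform $X$, binary $Z$, and $Y$ with $k+1$ values.*

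**THEOREM 2.4.** *Let $D>k$. Over laws in $\mathcal P_s$ with binary $Z$ and $D$-valued $Y$, the supremum of $R_k/R_\infty$ is at least $(D/k)^{1-t}$. In particular, $R_k/R_\infty$ is unbounded on $\mathcal P_s$ for every $k$.*

*Remarks.* 1. As $\varepsilon\to0$, the number of stages necessary and sufficient to guarantee $R_k\le R_\infty+\varepsilon R_0$ on $\mathcal P_s$ is
$$(1+o(1))\,\frac{(2s+1)^2}{8\pi^2s}\,\log^2\frac1\varepsilon .$$
Neither the dimension of $Y$ nor the spectral range of $A_x$ enters. For $s=2$, which gives the familiar rate $n^{-4/5}$, the exponent in Theorem 2.3 is $-(4\pi/5)\sqrt k$.

2. The transforms behind the upper bound approximate $Z$ and $k-1$ resolvents $(A_x+\lambda_j)^{-1}Z$. After division by $a(x)/\sigma^2(x)$, the $\lambda_j$ depend only on $k$ and $s$.

3. Formula (4) corresponds to expanding $Z$ in the spectral components of $A_x$ and giving each its own bandwidth. If there are at most $k$ components for almost every $x$, Lemma 5.2 gives $R_k=R_\infty$. The form $\langle Z,A_x^tZ\rangle$ is the weighted geometric mean of variance and roughness in the operator sense of Kubo and Ando [11]. Direct smoothing gives their scalar geometric mean, which is at least as large.

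4. Root-exponential rates in rational approximation go back to Newman [14]. Stahl [15] determined the error for $x^t$ on $[0,1]$, which has order $e^{-2\pi\sqrt{tk}}$. We use neither theorem, but we borrow ideas from that subject: resolvent subspaces and Blaschke products [2, 8], their use for interpolation norms [7], tapered clustering of poles [16], and their link with small singular values of Cauchy-type matrices [3].

5. The lower bounds allow different transforms at every design point, chosen with knowledge of $P$. They do not literally cover Chen's estimator, whose transforms are fitted from the responses. They limit what a split into two parts can achieve when the split is supplied in advance.

## 3. EXAMPLES

*Chen's split.* Suppose that $Z^*$ and $Z-Z^*$ are eigenvectors of $A_x$ for almost every $x$, and write $a_u=A_x(Z^*)$ and $a_w=A_x(Z-Z^*)$. Then two stages are optimal. The ratio of the integrands of $R_\infty$ and $R_0$ is
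$$\frac{u^{1-t}a_u^t+w^{1-t}a_w^t}{(u+w)^{1-t}(a_u+a_w)^t}.$$
For $a_w=0$ and $s=2$ this is $(u/\sigma^2)^{4/5}$, the value in Theorem 2.2(iv) of [5]. For $a_u=0$ it is $(w/\sigma^2)^{1-t}$. In that case it is $Z^*$ that should receive the wider kernel.

*A two-by-two table.* Let $Y$ and $Z$ be dependent and binary under a law $Q$ with four positive cells. The three functions
$$Z^*-EZ,\qquad(Z-Z^*)1\{Y=0\},\qquad(Z-Z^*)1\{Y=1\}$$
are orthogonal and nonzero, and they sum to $Z-EZ$. Perturb $Q$ slightly in these directions with three distinct roughness levels, as in Lemma 5.6. The right side of (11) below is then positive, so $R_2>R_\infty$. Since $H_x$ has dimension three, $R_3=R_\infty$. Thus two stages can fall short even with a binary auxiliary variable.

*Ten categories.* Take $s=2$, binary $Z$ and ten-valued $Y$. By Theorem 2.4, the best two-stage smoother can have more than $3.6$ times the asymptotic risk of (2).

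## 4. SUMMARY

Under (C1)–(C3), a number of stages proportional to $\log^2(1/\varepsilon)$ recovers the available gain to within a fraction $\varepsilon$ of the direct risk. The constant of proportionality is sharp. When the available gain is very large, however, any fixed number of stages can miss the optimum by an arbitrary factor.

The results are asymptotic and concern one periodic predictor. We have not determined the polynomial factor in Theorem 2.3, so that theorem gives no numerical bound for a particular small $k$.

## 5. ASSUMPTIONS AND PROOFS

The variable $Y$ takes values in a standard Borel space. The functions $\varphi_2,\varphi_3,\dots$ are bounded, and their span is dense in $L^2(Q)$ for every law $Q$ of $(Y,Z)$. Indicators of a countable generating algebra will do. Let $\mathcal G$ consist of the finite sums $\sum c_j(X)\varphi_j(Y,Z)$ with real trigonometric polynomials $c_j$.

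**(C1)** The density $p$ is continuous and positive. The conditional laws $P_x$ of $(Y,Z)$ are dominated by one $\sigma$-finite measure, and $E(Z^2\mid X=x)$ is bounded.

**(C2)** There are nonnegative quadratic forms $A_x$ on the span of the dictionary, measurable in $x$, such that (3) holds for every $g\in\mathcal G$. In $A_x(g)$ the coefficients of $g$ are evaluated at $x$.

**(C3)** For some constant $C$, which may depend on the law, $A_x\le C\operatorname{Var}_x$ for almost every $x$.

Let $\Sigma_K(x)$ and $\mathbf A_K(x)$ be the matrices of $\operatorname{Var}_x$ and $A_x$ on $\varphi_1,\dots,\varphi_K$. A neighbourhood of $P$ is specified by $K$ and $\varepsilon>0$. It consists of the laws in $\mathcal P_s$ with the same $p$ that are within $\varepsilon$ of $P$ in total variation, and whose $\Sigma_K$ and $\mathbf A_K$ are within $\varepsilon$ of those of $P$ in $L^1(\mathbb T)$.

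Put $N=n^t$, so that $N^{-2s}=N/n=n^{t-1}$. For a subspace $M\subset H_x$ define
$$V_x(M)=\kappa\int_0^\infty\inf_{g\in M}\{\operatorname{Var}_x(g)+\lambda^{-1}A_x(Z-g)\}\,\lambda^{t-1}d\lambda .$$
Let $V_{k,x}$ be its infimum over subspaces that contain $Z$ and have dimension at most $k$. Writing $A=A_x$ and $g=Z-\lambda f$, and completing the square, the expression in braces becomes
$$\langle Z,A(A+\lambda)^{-1}Z\rangle+\lambda\big|(A+\lambda)^{1/2}\{f-(A+\lambda)^{-1}Z\}\big|^2.\tag{5}$$
Since $\kappa\int_0^\infty\mu(\mu+\lambda)^{-1}\lambda^{t-1}d\lambda=\mu^t$, we have
$$V_x(H_x)=\langle Z,A_x^tZ\rangle,\qquad V_{1,x}=\sigma^{2(1-t)}a^t.$$

**LEMMA 5.1.** *Let $g\in\mathcal G$, and compute $\bar m_g$ from $n'$ observations, where $n/\log n\le n'\le n$. Then $\bar m_g=m_g+r_g+\Delta_g$, with $E\|r_g\|^2=o(n^{t-1})$ and $E\Delta_g=0$. For $\|f\|=1$ we have $E|\int\Delta_gf|^2\le C/n'$. Uniformly over $f$ with $|f|\equiv1$, the constant $C$ may be replaced by $\int\operatorname{Var}_x(g)/p\,dx+o(1)$.*

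*Proof.* For a bin $b$, of length $\delta$, let $n_b$ be its count, $p_b$ its probability and $\beta_b=E(g\mid X\in b)$. Put $\Delta_g=\bar m_g-\beta_b$ on nonempty bins and $\Delta_g=0$ elsewhere.

The function $\sum\beta_b1_b$ is the $L^2(p)$ projection of $m_g$ on step functions. Let $T=1/\delta$ and $s'=\min(s,1/2)$. By (3) and Poincaré's inequality,
$$\Big\|m_g-\sum\beta_b1_b\Big\|\le C\{\|m_g-S_Tm_g\|+\delta\|(S_Tm_g)'\|\}=O(\delta^{s'}).$$
We have $\delta^{2s'}=o(n^{t-1})$, and each bin is empty with probability at most $e^{-c\log^3n}$. This proves the claim about $r_g$.

Given the counts, the values of $\Delta_g$ on different bins are independent and centred. Hence
$$E\Big|\int\Delta_gf\Big|^2\le\sum_b\delta\Big(\int_b|f|^2\Big)\operatorname{Var}(g\mid X\in b)\,E(n_b^{-1};n_b\ge1).$$
The inequality $1/j\le1/(j+1)+3/\{(j+1)(j+2)\}$ bounds the last factor by $(1+o(1))/(n'p_b)$. Also
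$$\operatorname{Var}(g\mid X\in b)=E(\operatorname{Var}_Xg\mid X\in b)+\operatorname{Var}(m_g(X)\mid X\in b).$$
This is bounded. When $|f|\equiv1$, the second term contributes $o(1/n')$ by the approximation bound above. Uniform continuity of $p$ completes the proof. ∎

A *plan* is a step function $\omega\mapsto g_\omega\in\mathcal G$ on $[0,\infty)$ with finitely many jumps, equal to $Z$ near zero and to $0$ near infinity. Its smoother has as its $l$th Fourier coefficient that of $\bar m_{g_\omega}$, where $\omega=|l|/N$. Its *cost* is
$$\int_{\mathbb T}\int_0^\infty\Big\{\frac{2\operatorname{Var}_x(g_\omega)}{p(x)}+\frac{2sA_x(Z-g_\omega)}{\omega^{2s+1}}\Big\}\,d\omega\,dx.\tag{6}$$

**LEMMA 5.2.** *For the smoother of a plan, $\limsup n^{1-t}E\|\tilde m-m\|^2$ is at most the cost. This remains true if the cutoffs and the sample size are changed by factors $1+o(1)$. There are plans with $k$-stage smoothers whose costs tend to $c_s\int V_{k,x}p^{t-1}dx$, and this number bounds $R_k(P)$ from above.*

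*Proof.* The frequency bands are orthogonal. Consider a band $\omega_1N<|l|\le\omega_2N$ on which the plan equals $g$. By (3), its squared bias is
$$N^{-2s}\Big\{(\omega_1^{-2s}-\omega_2^{-2s})\int A_x(Z-g)\,dx+o(1)\Big\}.$$
By Lemma 5.1, its variance is at most $(N/n)\{2(\omega_2-\omega_1)\int\operatorname{Var}_x(g)/p\,dx+o(1)\}$, and $r_g$ is negligible. The first band has no bias and the last has no variance. This proves the first two assertions.

Next consider plans $g_\omega=\sum_{j\le k}c_j(\omega)f_j$ that do not depend on $x$. Take $f_1=Z$, and let the other $f_j$ be rational combinations of dictionary functions. Let $c(\omega)$ have rational values and jump points, and equal $(1,0,\dots,0)$ near zero and $0$ near infinity. There are countably many such plans. Call their inner integrals in (6) $C_1(x),C_2(x),\dots$.

Substitute $\lambda=\omega^{2s+1}/(sp(x))$. The minimizer in the definition of $V_x(M)$ is continuous in $\lambda$, the dictionary is dense, and $A_x$ is bounded. Therefore $\inf_iC_i(x)=c_sV_{k,x}p(x)^{t-1}$. By dominated convergence, $\int\min_{i\le I}C_i$ tends to the integral of this function as $I\to\infty$.

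Partition $\mathbb T$ according to which $i\le I$ gives the minimum. Let $\chi_i$ be Fejér means, of a common order, of the indicators of the parts. They sum to one and converge to the indicators boundedly almost everywhere. Put
$$f_j=\sum_i\chi_if_j^{(i)},\qquad c_j(\omega)=\sum_i\chi_ic_j^{(i)}(\omega).$$
The cost of the plan $\sum_jc_j(\omega)f_j$ tends to $\int\min_{i\le I}C_i$. Its smoother has the form (1) with $g_{ij}=f_j(X_i,\cdot)$.

Finally, the cost of a fixed plan is $L^1$-continuous in $(\Sigma_K,\mathbf A_K)$ for some $K$. This gives the bound on $R_k(P)$. ∎

We now choose the poles. In Lemmas 5.3 and 5.4 and in the proof of Theorem 2.3, constants depend only on $s$. Put
$$\Gamma(v)=\max\{-tv,(1-t)v\},\qquad\psi=\tfrac12(L-\Gamma)_+,\qquad\mathcal I=[-L/t,\ L/(1-t)].$$
Given an integer $D\ge2$, choose $L>0$ so that $\varrho=(1+\psi/\pi^2)1_{\mathcal I}$ has integral $D$. This means
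$$\frac{L^2}{4\pi^2t(1-t)}+\frac L{t(1-t)}=D,\qquad\text{so}\qquad L=2\pi\sqrt{t(1-t)D}+O(1).\tag{7}$$
For $1\le j\le D$ define $v_j$ by $\int_{-\infty}^{v_j}\varrho=j-\frac12$, and set
$$\mu_j=e^{v_j},\qquad B_i(\mu)=\prod_{j\ne i}\frac{\mu-\mu_j}{\mu+\mu_j}.$$
Every point of $\mathcal I$ is within $1/2$ of some $v_j$.

**LEMMA 5.3.** *For all $i$ and all real $v$,*
$$B_i(e^v)^2\le D^Ce^{-\psi(v)},\qquad B_i(\mu_i)^2\ge D^{-C}e^{-\psi(v_i)}.$$

*Proof.* Let $\gamma(v)=-\log\tanh(|v|/2)$, so that $-\log|B_i(e^v)|=\sum_{j\ne i}\gamma(v-v_j)$. The function $\gamma$ has integral $\pi^2/2$ and a finite absolute first moment. Since $\psi$ is Lipschitz, $\gamma*\varrho=\psi/2+O(1)$ uniformly.

Let $\delta=1/\max\varrho$ and $\gamma_\delta=\min\{\gamma,\gamma(\delta)\}$. Both $\gamma(\delta)$ and $\delta^{-1}\int_{-\delta}^\delta\gamma$ are $O(\log D)$, and the latter bounds $(\gamma-\gamma_\delta)*\varrho$. The counting function of the $v_j$ differs from the primitive of $\varrho$ by at most $1/2$, and $\gamma_\delta$ has total variation $2\gamma(\delta)$. Integration by parts gives
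$$\sum_j\gamma_\delta(v-v_j)=\psi(v)/2+O(\log D).$$
Omitting one term changes this sum by at most $\gamma(\delta)$. The first claim follows because $\gamma\ge\gamma_\delta$. The second follows because $|v_i-v_j|\ge\delta$ for $j\ne i$. ∎

**LEMMA 5.4.** *For almost every $x$, $\ V_{D+1,x}\le V_x(H_x)+D^Ce^{-L}V_{1,x}$.*

*Proof.* The claim is trivial if $V_{1,x}=0$. Otherwise, by homogeneity in $Z$ and in $A=A_x$, we may assume $\sigma^2=a=1$. The spectral measure $\nu$ of $Z$ then has mass one and mean one.

Let $M$ be spanned by $Z$ and the $(A+\mu_j)^{-1}Z$. By (5),
$$V_x(M)-V_x(H_x)=\kappa\int_0^\infty\lambda^t\mathcal E(\lambda)\,d\lambda,\qquad\mathcal E(\lambda)=\min_{f\in M}\big|(A+\lambda)^{1/2}\{f-(A+\lambda)^{-1}Z\}\big|^2.$$
Taking $f=0$ and $f=Z/\lambda$ gives $\mathcal E(\lambda)\le\min(\lambda^{-1},\lambda^{-2})$. So the range $\log\lambda\notin\mathcal I$ contributes $O(e^{-L})$.

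Now let $v'=\log\lambda\in\mathcal I$ be distinct from the $v_j$, and choose $i$ with $|v_i-v'|\le1/2$. Put
$$r(\mu)=B_i(\mu)B_i(\lambda)\,\frac{\mu(\lambda-\mu_i)}{\lambda(\mu+\mu_i)} .$$
This function is bounded at infinity, has only simple poles at the $-\mu_j$, and satisfies $r(-\lambda)=1$. Hence $(1-r(\mu))/(\mu+\lambda)$ is a linear combination of the $(\mu+\mu_j)^{-1}$. Applying it to $A$ and then to $Z$ gives an element $f\in M$. Therefore
$$\mathcal E(\lambda)\le\int\frac{r(\mu)^2}{\mu+\lambda}\,d\nu(\mu)\le C\int B_i(\mu)^2B_i(\lambda)^2\frac{\mu^2}{(\mu+\lambda)^3}\,d\nu(\mu).$$

The point $\mu=0$ contributes nothing. For $\mu=e^v$ we have
$$\frac{\lambda^{t+1}\mu^2}{(\mu+\lambda)^3}\le\mu^te^{-|v-v'|},\qquad\psi(v)+\psi(v')\ge L-\Gamma(v)-\tfrac12|v-v'|,$$
and $\mu^te^{\Gamma(v)}=\max(1,\mu)$. By Lemma 5.3,
$$\lambda^{t+1}\mathcal E(\lambda)\le D^Ce^{-L}\int\max(1,\mu)\,e^{-|v-v'|/2}\,d\nu(\mu).$$
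Integrate over $v'$ and use $\int\max(1,\mu)\,d\nu\le2$. ∎

The lower bounds need a single law that is difficult at infinitely many sample sizes. Individual bounds of this kind were given for rates by Antos, Györfi and Kohler [1]. Call a continuous curve $\eta:\mathbb T\to\mathbb R^D$ *standard* if
$$T^{2s}\|(1-S_T)(c^\top\eta)\|^2\longrightarrow\int|c|^2$$
for every vector $c$ of real trigonometric polynomials. Adding a trigonometric polynomial to $\eta$ preserves this property.

Let $T_{i+1}=T_i^r$, where $r\ge8/(st)$ is an integer, and let $n_i=\lceil T_i^{2/t}\rceil$. Then $T_i/n_i^t\to0$ and $T_{i+1}/n_i^t\to\infty$. Define
$$\zeta_i(x)=2\operatorname{Re}\sum_{T_i<l\le T_{i+1}}\sqrt s\,l^{-s-1/2}\,\xi_l\,e^{2\pi\mathrm ilx},$$
where the $\xi_l$ are independent standard complex Gaussian vectors in $\mathbb C^D$. For a polynomial $u$ with these frequencies, the squared Cameron–Martin norm is $\|u\|_*^2=\sum_l|l|^{2s+1}|u_l|^2/s$, where the $u_l$ are its Fourier coefficients.

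**LEMMA 5.5.** *Given $\rho>0$ and $T_1$ large enough, there are sets $\Omega_i$ of such polynomials with the following properties.*

*(a) $\Pr(\zeta_i\notin\Omega_i)\le\min(1/2,Cn_i^{-2})$.*

*(b) $\Omega_i$ is invariant under translation in $x$ and under changes of sign of coordinates.*

*(c) For any choice of $\eta_i\in\Omega_i$, the curve $\sum\eta_i$ is standard, $\sum\|\eta_i\|_\infty\le\rho$, and $\sum_{j>i}\|\eta_j\|_\infty=O(n_i^{-2})$.*

*Proof.* Define $\Omega_i$ by three requirements:

- The supremum norm is at most $T_i^{-s/2}$.
- $|\xi_l|\le l^{1/8}$ for every $l$ in the block.
- For $0\le q\le i$ and $T_i<T\le T_{i+1}-q$, every entry of $\sum_{T_i<l\le T}(\xi_l\xi_{l+q}^*-1\{q=0\}I)$ has modulus at most $T^{3/4}$.

Property (b) is immediate. Each requirement fails with probability smaller than any power of $1/T_i$, which gives (a). For the first, split the frequencies into dyadic ranges $(T,2T]$. Each piece has pointwise variance $O(T^{-2s})$. By Bernstein's inequality, its supremum is at most twice its maximum on a grid of $O(T)$ points. So it exceeds $cT^{-s/2}$ with probability $O(Te^{-c'T^s})$. The second requirement is a Gaussian tail bound. For the third, the terms split into two families of independent centred variables. The $j$th moment of the sum is thus $O(T^{j/2})$ for each $j$, and Markov's inequality applies.

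The norm bounds in (c) follow from the choice of $T_i$. For fixed $q$, the last two requirements give
$$\sum_{T_1<l\le T}(\xi_l\xi_{l+q}^*-1\{q=0\}I)=O(T^{3/4}\log T).$$
Here the second requirement covers the terms that straddle two blocks. By summation by parts, the Fourier coefficients $\hat\eta_l$ of $\eta=\sum\eta_i$ satisfy
$$T^{2s}\sum_{l>T}\hat\eta_l\hat\eta_{l+q}^*\longrightarrow\tfrac12\,1\{q=0\}I.$$
Expanding $\|(1-S_T)(c^\top\eta)\|^2=2\sum_{l>T}|\sum_q\hat c_q^\top\hat\eta_{l-q}|^2$ shows that $\eta$ is standard. ∎

We apply this lemma as follows. Let $Q_x$ be conditional laws with bounded $E_{Q_x}Z^2$. Let $h(x,y,z)\in\mathbb R^D$ be bounded, with $E_{Q_x}h=0$. Write $P^\eta$ for the law with design density $p$ and conditional density $1+h^\top\eta(x)$ relative to $Q_x$. We only use curves with $|h^\top\eta|\le\varepsilon\le1/2$.

Fix a sequence of estimators and a trigonometric polynomial $\eta_0$. Given $\eta_1,\dots,\eta_{i-1}$, consider the risk at sample size $n_i$ under the curve $\eta_0+\dots+\eta_{i-1}+\zeta_i$. Let $\bar r_i$ be its average over $\zeta_i$ conditioned on $\Omega_i$. Choose $\eta_i\in\Omega_i$ at which this risk is at least $\min(\bar r_i,1)$.

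The later blocks change $m$ by $O(n_i^{-2})$. They multiply the likelihood of $n_i$ observations by $1+O(n_i^{-1})$. Hence the standard curve $\eta=\sum_{i\ge0}\eta_i$ satisfies
$$\limsup_n n^{1-t}E_{P^\eta}\|\tilde m-m\|^2\ \ge\ \liminf_i n_i^{1-t}\,\bar r_i.\tag{8}$$

**LEMMA 5.6.** *Let $Q$ be a finitely supported law of $(Y,Z)$. Let $e_1,\dots,e_D$ be centred and orthonormal under $Q$, with $Z-E_QZ=\sum\alpha_je_j$. Let $\Lambda=\operatorname{diag}(\mu_1,\dots,\mu_D)$ with arbitrary $\mu_j>0$. Define*
$$\mathcal W_k=\inf_{0\preceq\Pi\preceq I,\ \operatorname{tr}\Pi\le k}\ \kappa\int_0^\infty\alpha^\top(\Pi+\lambda\Lambda^{-1})^{-1}\alpha\ \lambda^{t-1}d\lambda.\tag{9}$$
*For every $\varepsilon\in(0,1/2)$ there is $P\in\mathcal P_s$, with uniform design and the same support for $(Y,Z)$, such that*
$$R_k\ge(1-\varepsilon)c_s\mathcal W_k,\qquad R_\infty\le(1+\varepsilon)c_s\,\alpha^\top\Lambda^t\alpha,\qquad R_0\le(1+\varepsilon)c_s|\alpha|^{2(1-t)}(\alpha^\top\Lambda\alpha)^t.\tag{10}$$
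*If $D=k+1$, then*
$$\mathcal W_k-\alpha^\top\Lambda^t\alpha\ \ge\ \kappa\min_{|c|=1}\int_0^\infty F_c(\lambda)^2\lambda^{t-1}d\lambda,\qquad F_c(\lambda)=\sum_j\frac{c_j\alpha_j\mu_j}{\mu_j+\lambda}.\tag{11}$$

*Proof.* Take $Q_x=Q$, $p=1$ and $h=\Lambda^{1/2}e$. Put $b=\operatorname{Cov}_Q(h,Z)=\Lambda^{1/2}\alpha$. For standard $\eta$, the law $P^\eta$ belongs to $\mathcal P_s$, with $A_x(g)=|\operatorname{Cov}_Q(h,g)|^2$.

Let $P=P^{\eta^\circ}$, where $\eta^\circ$ is standard and $|h^\top\eta^\circ|\le\varepsilon/2$. Lemmas 5.2 and 5.4 give $R_\infty\le c_s\int V_x(H_x)\,dx$. The last two bounds in (10) now follow from $\operatorname{Var}_x\le(1+\varepsilon)\operatorname{Var}_Q$.

For the first bound, fix a neighbourhood of $P$. Let $\eta_0$ be a Fejér mean of $\eta^\circ$ of high order, and let $\rho$ be small. The law in (8) then lies in that neighbourhood. It remains to bound $\bar r_i$ for a smoother (1). Write $n=n_i$, and condition on the design.

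At a point $x_0$ the smoother is a constant plus $\sum_{\iota\le n}G_\iota(Y_\iota,Z_\iota)$. Each $G_\iota$ lies in a space of $Q$-centred functions that has dimension at most $k$ and does not depend on $x_0$. Let $\pi_\iota$ be the $L^2(Q)$ projection on that space. The matrix $\Pi_\iota=(\operatorname{Cov}_Q(\pi_\iota e_j,e_{j'}))$ satisfies the constraints in (9).

Given $\zeta_i$, the bias at $x_0$ is a constant plus $\ell(\zeta_i)$, where
$$\ell(u)=\sum_\iota\operatorname{Cov}_Q(G_\iota,h^\top u(X_\iota))-b^\top u(x_0).$$
By Lemma 5.5(b), the real Fourier coefficients of $\zeta_i$ remain centred and uncorrelated after conditioning on $\Omega_i$. By (a), their variances change by factors that tend to one uniformly. So for large $i$ and any polynomial $u$ in the block, the mean squared bias is at least
$$(1-\varepsilon)\frac{\ell(u)^2}{\|u\|_*^2}\ \ge\ -2\ell(u)-\frac{\|u\|_*^2}{1-\varepsilon}.$$
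The variance is at least $(1-\varepsilon)\sum_\iota\operatorname{Var}_QG_\iota$, and
$$(1-\varepsilon)\operatorname{Var}_QG_\iota\ \ge\ 2\operatorname{Cov}_Q(G_\iota,h^\top u(X_\iota))-\frac{u(X_\iota)^\top\Lambda^{1/2}\Pi_\iota\Lambda^{1/2}u(X_\iota)}{1-\varepsilon}.$$
When the two bounds are added, the terms containing $G_\iota$ cancel.

Take $u(x)=\sum u_le^{2\pi\mathrm il(x-x_0)}$ with real vectors $u_l=u_{-l}$. Integrate over $x_0$ and average over the design. With $\Pi=E\,n^{-1}\sum_\iota\Pi_\iota$, Parseval's identity gives
$$\bar r_i\ \ge\ \sum_l\Big\{2b^\top u_l-\frac{u_l^\top(n\Lambda^{1/2}\Pi\Lambda^{1/2}+|l|^{2s+1}/s)\,u_l}{1-\varepsilon}\Big\}.$$
Maximizing over the $u_l$ yields
$$\bar r_i\ \ge\ (1-\varepsilon)\sum_{T_i<|l|\le T_{i+1}}\alpha^\top\big(n\Pi+|l|^{2s+1}\Lambda^{-1}/s\big)^{-1}\alpha .$$
Pass to a subsequence that realizes the lower limit in (8) and along which $\Pi$ converges. Fatou's lemma for these Riemann sums, with $\lambda=(|l|/N)^{2s+1}/s$, proves the first bound in (10).

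For (11), put $H=I+\lambda\Lambda^{-1}$. Then
$$(\Pi+\lambda\Lambda^{-1})^{-1}\succeq H^{-1}+H^{-1}(I-\Pi)H^{-1}.$$
The first term contributes $\alpha^\top\Lambda^t\alpha$ to (9). The matrix $I-\Pi$ is positive semidefinite with trace at least one, and $c^\top H^{-1}\alpha=F_c(\lambda)$. Expanding $I-\Pi$ in its eigenvectors gives (11). ∎

*Proof of Theorem 2.1.* The upper bound follows from Lemmas 5.2 and 5.4 as $k\to\infty$. For the lower bound, fix a neighbourhood $\mathcal U$ with index $K$, and fix $\varepsilon\in(0,1/2)$. Define
$$\Psi(b,J)=\kappa\int_0^\infty b^\top(J+\lambda)^{-1}b\ \lambda^{t-1}d\lambda,\qquad J\succeq0.$$
By Fatou's lemma, $\Psi$ is lower semicontinuous.

*Step 1: the family.* Let $\varphi=(\varphi_1,\dots,\varphi_K)^\top$ and $h^\circ=\mathbf A_K^{1/2}\Sigma_K^+(\varphi-m_\varphi)$, where $+$ denotes the pseudoinverse. By (C3), $\operatorname{Cov}_x(h^\circ)$ is bounded and $\operatorname{Cov}_x(h^\circ,\varphi)=\mathbf A_K^{1/2}$.

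Let $M$ be the span of $\varphi_1,\dots,\varphi_K$ in $H_x$, and define $\mathcal L:\mathbb R^K\to M$ by $\mathcal Lv=v^\top h^\circ$. Then $\mathcal L\mathcal L^*$ represents $A_x$ on $M$, while $\mathcal L^*\mathcal L=\operatorname{Cov}_x(h^\circ)$ and $\mathcal L^*Z=\operatorname{Cov}_x(h^\circ,Z)$. Applying (5) within $M$ gives
$$\Psi\big(\operatorname{Cov}_x(h^\circ,Z),\operatorname{Cov}_x(h^\circ)\big)=V_x(M)\ge V_x(H_x).$$

Approximate $h^\circ$ in $L^2(P)$ by a finite sum $h$ of products of trigonometric polynomials in $x$ with bounded functions of $(y,z)$. Then replace $x\mapsto P_x$ by a Fejér mean $Q_x$, and centre $h$ under $Q_x$. In the first approximation, $\operatorname{Cov}_x(h,\varphi)$ converges in $L^2$ and $\operatorname{Cov}_x(h)$ in $L^1$. In the second, the joint law converges in total variation, and the conditional moments converge boundedly almost everywhere.

The functions $b(x)=\operatorname{Cov}_{Q_x}(h,Z)$ and $J(x)=\operatorname{Cov}_{Q_x}(h)$ are trigonometric polynomials. By Fatou's lemma along subsequences, we can arrange that
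$$\int\Psi(b,J)\,p^{t-1}dx\ \ge\ \int V_x(H_x)\,p^{t-1}dx-\varepsilon.\tag{12}$$

For $g\in\mathcal G$, the regression under $P^\eta$ is $E_{Q_x}g+\operatorname{Cov}_{Q_x}(h,g)^\top\eta(x)$, and both coefficients are trigonometric polynomials. So for small standard $\eta$ we have $P^\eta\in\mathcal P_s$, with roughness form $|\operatorname{Cov}_{Q_x}(h,g)|^2$. If the approximations are close enough and $\rho$ is small, these laws lie in $\mathcal U$ whenever $\|\eta\|_\infty\le\rho$. We also take $\rho$ so small that $|h^\top v|\le\varepsilon$ for $v\in[-2\rho,2\rho]^K$.

*Step 2: the average risk.* We use (8) with $\eta_0=0$. The regression functions involved are uniformly bounded, so we may truncate the estimator at the same bound.

Let $\tau:\mathbb R\to[-2\rho,2\rho]$ be smooth, with $|\tau'|\le1$ and $\tau(v)=v$ on $[-\rho,\rho]$. Apply it coordinatewise to $\eta_1+\dots+\eta_{i-1}+\zeta_i$, and leave $\zeta_i$ unconditioned. This defines a Bayes model whose risk is $\bar r_i+O(n^{-2})$, where $n=n_i$.

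Fix $x_0$ and a smooth $U:(0,\infty)\to\mathbb R^K$ with compact support. Put
$$u(x)=n^{-1}\sum_{l\ne0}U(|l|/N)\,e^{2\pi\mathrm il(x-x_0)}.$$
For large $i$, its frequencies lie in block $i$. Let $S$ be the derivative, in direction $u$, of the log joint density of $\zeta_i$ and the sample. Integration by parts, as in the van Trees inequality [10, 17], gives
$$E\{(\tilde m-m)(x_0)\,S\}=E\,\partial_um(x_0).$$
The derivative of $\tau$ equals one outside an event of probability $O(n^{-2})$. Therefore
$$E(\tilde m-m)(x_0)^2\ge2E\,\partial_um(x_0)-ES^2\ge2b(x_0)^\top u(x_0)-\|u\|_*^2-\frac n{1-\varepsilon}\int u^\top Ju\,p\,dx-O(n^{-2}).$$

Summation by parts gives $|u(x)|\le C/\{n\operatorname{dist}(x,x_0)\}$, while $\int|u|^2$ has order $N/n^2$. By continuity, $Jp$ may thus be replaced by its value at $x_0$, with an error $o(N/n)$ in the last display. Parseval's identity and Riemann sums then give
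$$\liminf_i\frac nN\,E(\tilde m-m)(x_0)^2\ \ge\ 2\int_0^\infty\Big\{2b^\top U-U^\top\Big(\frac{pJ}{1-\varepsilon}+\frac{\omega^{2s+1}}s\Big)U\Big\}\,d\omega,$$
with $b$, $p$ and $J$ evaluated at $x_0$. The supremum over $U$ is at least $(1-\varepsilon)c_sp^{t-1}\Psi(b,J)$. Integrate over $x_0$ by Fatou's lemma, apply (8) and (12), and let $\varepsilon\to0$. ∎

*Proof of Theorem 2.2.* Let $\mathcal S$ be the span in (2). It has dimension $O(\log^4n)$ and is independent of the held-out data. By Pythagoras' theorem and Lemma 5.1,
$$E\|\hat m-m\|^2\le E\operatorname{dist}(m,\mathcal S)^2+o(n^{t-1})+O(n^{-1}\log^5n).$$
For large $n$, $\mathcal S$ contains the smoother of any fixed plan, with its cutoffs rounded to the grid. Lemmas 5.2 and 5.4 and formula (4) finish the proof. ∎

*Proof of Theorem 2.3.* For $k\ge3$, the upper bound follows from Lemmas 5.2 and 5.4 with $D=k-1$, together with (4) and (7). For $k=2$, use $R_2\le R_0$ and enlarge $C$.

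For the lower bound take $D=k+1$, the points $\mu_j$ of Lemma 5.3, and $\alpha_j=\max(1,\mu_j)^{-1/2}$. Under $Q$, let $Z=\pm|\alpha|$ with equal probabilities, and let $Y$ be independent of $Z$ and uniform on $D$ points. Extend $Z/|\alpha|$ to a centred orthonormal system of size $D$, and rotate the system so that $Z=\sum\alpha_je_j$.

Both $|\alpha|^2$ and $\alpha^\top\Lambda\alpha$ are at most $D$. By Lemma 5.6 with $\varepsilon\to0$, and by (7), it suffices to show that
$$\int_0^\infty F_c(\lambda)^2\lambda^{t-1}d\lambda\ \ge\ D^{-C}e^{-L}\qquad\text{whenever }|c|=1.\tag{13}$$

The function $F_c(\lambda)\prod_l(\lambda+\mu_l)$ is a polynomial of degree less than $D$. Interpolate it at the points $\theta\mu_i$, where $1\le\theta\le1+1/D$, and evaluate it at $-\mu_j$. This gives
$$c_j\alpha_j\mu_j\prod_{l\ne j}(\mu_l-\mu_j)=\sum_iF_c(\theta\mu_i)\prod_l(\theta\mu_i+\mu_l)\prod_{l\ne i}\frac{-\mu_j-\theta\mu_l}{\theta(\mu_i-\mu_l)} .$$
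Since $\theta^D\le e$,
$$|c_j|\ \le\ 4e\sum_i\frac{\mu_i\,|F_c(\theta\mu_i)|}{\alpha_j\,(\mu_i+\mu_j)\,|B_i(\mu_i)B_j(\mu_j)|}.$$

Write $\Gamma_i=\Gamma(v_i)$. Lemma 5.3 gives $|B_i(\mu_i)B_j(\mu_j)|^{-1}\le D^Ce^{L/2-(\Gamma_i+\Gamma_j)/4}$, and $\alpha_j^{-1}=\mu_j^{t/2}e^{\Gamma_j/2}$. So the coefficient of $\mu_i^{t/2}|F_c(\theta\mu_i)|$ in the last display is at most $D^Ce^{L/2}$ times
$$\frac{\mu_i}{\mu_i+\mu_j}\Big(\frac{\mu_j}{\mu_i}\Big)^{t/2}e^{(\Gamma_j-\Gamma_i)/4}.$$
This factor is at most one. If $v_j\ge v_i$, its logarithm is at most $\{-1+t/2+(1-t)/4\}(v_j-v_i)$. If $v_j<v_i$, its logarithm is at most $(-t/2+t/4)(v_i-v_j)$.

Squaring and summing over $j$, we obtain
$$1\ \le\ D^Ce^L\sum_i\mu_i^t\,F_c(\theta\mu_i)^2 .$$
Average over $\theta\in[1,1+1/D]$. The average of each summand is at most $2D\int_0^\infty F_c^2\lambda^{t-1}d\lambda$. This proves (13). ∎

*Proof of Theorem 2.4.* Construct $Q$ as in the preceding proof, now with $\mu_j=\beta^{2j}$ and $\alpha_j^2=\mu_j^{-t}$, where $\beta>1$. Then $\alpha^\top\Lambda^t\alpha=D$. By the Cauchy–Schwarz inequality, for each $j$,
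$$\alpha^\top(\Pi+\lambda\Lambda^{-1})^{-1}\alpha\ \ge\ \frac{\alpha_j^2}{\Pi_{jj}+\lambda/\mu_j}.$$
Use the $j$th bound on the range $1/\beta<\lambda/\mu_j<\beta$. These ranges are disjoint. Convexity and $\sum\Pi_{jj}\le k$ give
$$\mathcal W_k\ \ge\ D\kappa\int_{1/\beta}^\beta\frac{\lambda^{t-1}}{k/D+\lambda}\,d\lambda .$$
As $\beta\to\infty$, the right side tends to $D(D/k)^{1-t}$. Apply (10) and let $\varepsilon\to0$. ∎
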